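\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\ip{\rightarrow_p}
\def\vp{\vee_p}
\def\PP{{\bf P}}
\def\LS{{\bf S}}
\def\Pos{{\sl Pos}}
\def\Sub{{\sl Sub}}
\def\keys{{\sl keys}}
\def\zero{{\bf 0}}
\def\one{{\bf 1}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent {\bf Proof. }}
\def\com{\par\medskip\noindent{\bf Comment. }}
\def\fin{\hfill\rule{1ex}{1ex}\par\medskip}

\title{Primal implication without key agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Krupski reads the primal implication $\theta\ip\psi$ as $\psi$
encrypted with the key $\theta$. Its introduction rule, however,
forms the ciphertext without the key. We ask which infons must leak
when all inference rules are executed by efficient algorithms and
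the atoms are generated by independent parties who talk only in
public. A leak is the recovery of the whole value of a fixed infon
by polynomial-size circuits. For the
$\{\top,\wedge,\ip\}$-fragment there are just two possible answers.
If key agreement exists (in the non-uniform, infinitely-often
sense), the answer is primal infon logic. Otherwise it is a stronger
logic $\LS$, in which modus ponens is replaced by a graph separation
rule. The logic $\LS$ is complete for one-time pads and is decidable
in quasi-linear time. These results extend to the universal key.
With primal disjunction, leakage is decidable in linear time if key
agreement exists and is NP-hard if it does not. For error-free
implementations and unbounded adversaries this last problem is
PSPACE-complete.
\end{abstract}

\section{Introduction}

Primal infon logic $\PP$ of Gurevich and Neeman (\cite{GN},
\cite{BG}, \cite{CG}, \cite{GB}) describes what a principal can
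obtain from the pieces of information, or {\em infons}, in her
possession. It has the axiom $\top$, the usual rules $(\wedge I)$,
$(\wedge E)$ for conjunction, and the rules
$$
\frac{\psi}{\theta\ip\psi}\;(\ip I),\qquad\qquad
\frac{\theta\qquad\theta\ip\psi}{\psi}\;(\ip E).
$$

Krupski \cite{Kr} interprets infons by strings and these two rules
by symmetric encryption and decryption. He also treats two
extensions. In $\PP[\bot_w]$ the rule $(\bot E_w)$ infers $\psi$
from $\bot$ and $\theta\ip\psi$, so $\bot$ is a universal key. In
$\PP[\vp]$ either disjunct yields $\varphi_1\vp\varphi_2$ and there
is no elimination rule, so a disjunction is a group key. All three
logics are complete for his semantics and decidable in linear time.

In that semantics the knowledge of a principal is a set of strings
with certain closure properties. In particular, it is closed under
encryption with keys that she does not have. If she has to compute
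such ciphertexts herself, an eavesdropper may be able to compute
more than the logic derives. What exactly is the logic of the
eavesdropper?

\par\medskip\noindent
{\bf Example.} Alice generates an infon $m$, and Bob independently
generates $k$. Alice applies $(\ip I)$ and publishes $k\ip m$. Bob
applies $(\ip E)$ and obtains $m$. If $m$ is still secret, they have
performed key agreement. So, without key agreement, $k\ip m$ gives
$m$ away.

Not every ciphertext fails in this way. The sender of
$k\ip(k\wedge m)$ necessarily has $k$ and can use it as a one-time
pad. For a less obvious case, let $h$ be $k\ip k$ and consider
$$
(p\wedge h)\ip(q\wedge h).
$$
This ciphertext can be made safe, because the sender and the receiver
share $h$. Once $h$ is published it gives $q$ away, although the
key $p\wedge h$ and both atoms $p,k$ can remain secret. \fin

In Section \ref{IMPL} we define implementations of the inference
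rules and the relation ``$\Gamma$ leaks $\varphi$ in every
implementation''. If key agreement exists, this relation is easily
seen to coincide with derivability. The rest of the paper concerns
the other case. It covers, unconditionally, the random oracle model
of symmetric cryptography.

In Section \ref{FRAGMENT} we determine the relation for the
$\{\top,\wedge,\ip\}$-fragment. It is axiomatized by one new rule:
$\theta\ip\psi$ is opened by any set of infons that separates
$\theta$ from $\psi$ in the graph of their positive subformulas.
Whatever the resulting logic $\LS$ does not derive can be made
unrecoverable using XOR alone. Thus the logic is either $\PP$ or
$\LS$, and no cryptographic assumption produces anything in between.
Section \ref{BOT} adds the universal key. In Section \ref{ALG} we
decide both new logics in time $O(\ell\log^3\ell)$, where $\ell$ is
the length of the input.

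Section \ref{DISJ} shows that group keys behave differently. Without
key agreement their leakage relation is NP-hard. For error-free
implementations and unbounded adversaries we describe it exactly and
prove that it is PSPACE-complete.

The closest earlier work is \cite{Kr}. Like the quasi-boolean
semantics \cite{BG} and the algebraic semantics \cite{GB}, it
involves neither the independence of atoms nor the cost of
computation. Comparing fixed formal expressions with their
computational values goes back to Abadi and Rogaway \cite{AR}, whose
encryption algorithm is given the key. Our separation rule resembles
the separation criterion for Bayesian networks \cite{LDLL} and the
use of cuts in the logic of secrets of More and Naumov \cite{MN}. In
those works the graph is given in advance and the statements concern
independence or functional dependence. To our knowledge, the logic
$\LS$ and the leakage problems studied here are new.

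\section{Implementations and key agreement}\label{IMPL}

Let {\bf L} be one of $\PP$, $\PP[\bot_w]$, $\PP[\vp]$. Contexts
$\Gamma,\Delta$ are finite sets of infons. The set $At$ of atoms is
finite and nonempty, and for $\PP[\bot_w]$ it includes $\bot$. In
decision problems $At$ is a part of the input.

The letter $n$ denotes the security parameter. {\em Efficient} means
computable by (probabilistic) circuits of size polynomial in $n$.
The infons are fixed while $n$ grows, so the polynomial may depend on
them. A function is {\em negligible} if it is $n^{-\omega(1)}$.

\begin{defin}\rm
An {\em implementation} of {\bf L} consists of the following.
\begin{enumerate}
\item An efficient {\em set-up} protocol with one party for each
atom, its {\em owner}. The owners have independent private coins and
no inputs, and they communicate only by public broadcast. The
transcript is denoted by $\tau$.
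\item For each infon $\varphi$, a {\em value} $v(\varphi)$. It is a
string determined by the run of the set-up, and its length is a
polynomially bounded function of $n$. The value of an atom is a
private output of its owner.
\item For each instance of a rule of {\bf L}, including the axiom
$\top$, an efficient deterministic algorithm that computes the value
of the conclusion from $\tau$ and the values of the premises. It may
fail with negligible probability.
\end{enumerate}
The implementation is {\em error-free} if these algorithms never
fail.
\end{defin}

The set-up may consist of publishing public keys, but any public
discussion is allowed. Secrets shared by a sender and a receiver are
expressed by common subformulas, as in the Example.

\begin{defin}\rm
In a given implementation, $\varphi$ is {\em recoverable} from
$\Gamma$ if for every $c$ some efficient algorithm computes
$v(\varphi)$ from $\tau$ and $v(\Gamma)=(v(\gamma))_{\gamma\in\Gamma}$
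with error probability at most $n^{-c}$ for all large $n$. We write
$\Gamma\models\varphi$ and say that $\Gamma$ {\em leaks} $\varphi$
if this holds in every implementation of {\bf L}.
\end{defin}

By composition of algorithms and the union bound, $\models$ is closed
under weakening and cut, and it contains the derivability relation of
{\bf L}.

We say that {\em key agreement exists} if there are an efficient
two-party protocol and an infinite set $N$ of values of $n$ with the
following properties. The parties start with independent coins and
output bits that are equal except with negligible probability. For
$n\in N$, every efficient algorithm has only a negligible advantage
in guessing the first party's bit from the transcript.

\begin{theo}\label{WITHKA}
Suppose that key agreement exists. Then $\Gamma\models\varphi$ iff
$\Gamma\vdash\varphi$ in {\bf L}.
\end{theo}

\proof Let $T$ be the set of consequences of $\Gamma$ in {\bf L}, and
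let $\varphi\notin T$. One owner chooses a random $s\in\{0,1\}^n$ and
sends it to each of the others, masking every bit with a freshly
agreed bit. Let $v(\chi)$ be empty for $\chi\in T$ and equal to $s$
otherwise. For an atom outside $T$ we take its owner's copy of $s$.

If the conclusion of a rule is outside $T$, then so is one of its
premises. Hence every rule is implemented by copying a premise or by
returning the empty string. The values $v(\Gamma)$ are empty. By the
usual hybrid argument, an efficient algorithm finds $v(\varphi)$ from
$\tau$ only with negligible probability for $n\in N$. \fin

The absence of key agreement will be used only through the next
lemma. Let $At$ be partitioned into $A$ and $B$. A context $\Delta$
is a {\em conversation} between $A$ and $B$ if it can be listed as
$\delta_1,\ldots,\delta_k$ so that each $\delta_i$ is derivable in
{\bf L} from $A\cup\{\delta_j\mid j<i\}$ or from
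$B\cup\{\delta_j\mid j<i\}$.

\begin{lem}\label{SPLIT}
Suppose that key agreement does not exist. Let $\Delta$ be a
conversation between $A$ and $B$. If $\Delta,A\models\varphi$ and
$\Delta,B\models\varphi$, then $\Delta\models\varphi$.
\end{lem}

\proof The argument is a standard amplification of weak key agreement
(cf.\ \cite{Hol}). We use Yao's XOR lemma in the following form
\cite{GNW}. Let $Z$ be a random string of polynomial length, $b$ a
bit jointly distributed with it, and $\delta$ an inverse polynomial.
Suppose that every efficient algorithm errs in guessing $b$ from $Z$
with probability at least $\delta$ for all large $n\in N$. Then, for
$t=\lceil n/\delta\rceil$ independent copies, every efficient
algorithm has a negligible advantage on $N$ in guessing
$b_1\oplus\cdots\oplus b_t$ from $Z_1,\ldots,Z_t$.

Assume that $\varphi$ is not recoverable from $\Delta$ in some
implementation. Put $Z=(\tau,v(\Delta))$ and $Y=v(\varphi)$, padded
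to a polynomial length $m$. There are $c$ and $n_1<n_2<\cdots$ such
that for $n=n_k$ no circuit of size $n^k$ computes $Y$ from $Z$ with
error at most $n^{-c}$. Let $N=\{n_1,n_2,\ldots\}$ and
$\delta=n^{-c}/(2m)$. For a random index $i\le m$, every efficient
algorithm errs in guessing the bit $Y_i$ from $(Z,i)$ with
probability greater than $2\delta$ for all large $n\in N$. Otherwise
we could run it on all $m$ indices and obtain $Y$.

Let Alice play the owners of $A$ and Bob the owners of $B$. They run
the set-up in public. Then they compute and publish the values of
$\Delta$ one by one, and Alice publishes a random $i$. Up to a
negligible error, the transcript is $(Z,i)$. Let
$t=\lceil n/\delta\rceil$. By the two hypotheses, each party can
efficiently compute $Y_i$ with error at most $1/(8t)$, plus a
negligible term. Since $1/(8t)<\delta/2$, every efficient
eavesdropper errs on Alice's bit with probability at least $\delta$
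for large $n\in N$.

The parties repeat this $t$ times, and each takes the XOR of her or
his bits. The results differ with probability less than $1/3$. By the
XOR lemma, Alice's result is unpredictable on $N$. Finally, Alice
sends one random bit $n$ times, masked by $n$ independent results of
this kind. Bob removes his versions of the masks and takes the
majority. His error is negligible, and by a hybrid argument the bit
is unpredictable on $N$. This is key agreement, a contradiction. \fin

\com Suppose that all algorithms have access to a public random
oracle, and that ``efficient'' means only ``making polynomially many
queries''. Then the conclusion of Lemma \ref{SPLIT} holds without any
assumption. Indeed, if two parties make at most $q$ queries each and
their outputs agree with probability $\rho$, an eavesdropper with
$O(q^2/\varepsilon^2)$ queries finds Bob's output with probability at
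least $\rho-\varepsilon$ (\cite[Theorem 1.2]{BM}, improving
\cite{IR}). Apply this to one run of the conversation, in which both
parties output their guesses for $Y$. All implementations constructed
below resist unbounded adversaries. So every result below that
assumes the absence of key agreement holds unconditionally in this
model.

\section{Separation rule for the $\{\top,\wedge,\ip\}$-fragment}
\label{FRAGMENT}

The {\em parts} of $\varphi\wedge\psi$ are $\varphi$ and $\psi$. The
only part of $\theta\ip\psi$ is $\psi$. Atoms and $\top$ have no
parts. Let $\Pos(\chi)$, the set of {\em positive subformulas} of
$\chi$, be the least set that contains $\chi$ and is closed under
taking parts.

\begin{defin}\rm
The undirected graph $G(\theta,\psi)$ has the vertex set
$\Pos(\theta)\cup\Pos(\psi)$, and its edges join each vertex to its
parts. A set of vertices {\em separates} $\theta$ from $\psi$ if it
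meets every path from $\theta$ to $\psi$ in this graph, endpoints
included. The logic $\LS$ is obtained from $\PP$ by replacing
$(\ip E)$ with the rule
$$
\frac{\Delta\qquad\theta\ip\psi}{\psi}\;({\sl Sep}),\qquad
\mbox{where $\Delta$ separates $\theta$ from $\psi$.}
$$
\end{defin}

Taking $\Delta=\{\theta\}$ gives $(\ip E)$. The two leaks in the
Example use $\Delta=\emptyset$ and $\Delta=\{h\}$. Note that $\LS$ is
not closed under substitution: it derives $q$ from $p\ip q$, but not
$p$ from $p\ip p$. This is to be expected, since substitution
destroys independence.

\begin{lem}\label{SOUND}
Suppose that key agreement does not exist. If $\Gamma\vdash\varphi$
in $\LS$, then $\Gamma\models\varphi$.
\end{lem}

\proof Only the rule ({\sl Sep}) needs attention. Let $D$ be the
closure of $\Delta$ under $(\wedge E)$. It also separates $\theta$
from $\psi$, and it is enough to prove $D,\theta\ip\psi\models\psi$.
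We may assume that $\psi\notin D$. Delete $D$ from $G(\theta,\psi)$.
Let $U$ be the connected component of $\psi$ and $V$ the set of the
other remaining vertices. Then $\theta\in D\cup V$. Put $A=At\cap U$
and $B=At\setminus A$.

All parts of a vertex in $U$ lie in $U\cup D$. By induction on
length, each $\chi\in U$ is derivable by introduction rules from $A$
and the members of $D$ shorter than $\chi$. The same holds for $V$
and $B$.

List $D$ by increasing length. Each member is $\top$, an atom, a
conjunction of earlier members, or an implication whose only part
lies in $U$, $V$ or $D$. In every case it follows in $\PP$ from the
earlier members together with one of $A$, $B$. Moreover,
$D,A\vdash\psi$ in $\PP$, so $\theta\ip\psi$ can be appended to the
list. Thus $D'=D\cup\{\theta\ip\psi\}$ is a conversation, and
$D',A\vdash\psi$. Also $D,B\vdash\theta$, so $D',B\vdash\psi$ by
$(\ip E)$. Lemma \ref{SPLIT} gives $D'\models\psi$. \fin

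The converse needs no assumption and no communication.

\begin{theo}\label{PAD}
For every context $\Gamma$ there is an error-free implementation of
$\PP$ with empty transcript and the following properties. Its
algorithms only copy and XOR $n$-bit strings. If
$\Gamma\not\vdash\varphi$ in $\LS$, then no adversary, even an
unbounded one, computes $v(\varphi)$ from $v(\Gamma)$ with
probability greater than $2^{-n}$.
\end{theo}

\proof Let $T$ be the set of consequences of $\Gamma$ in $\LS$. Put
$\keys(\chi)=\emptyset$ for $\chi\in T$. For infons outside $T$ put
$$
\keys(p)=\{p\},\qquad
\keys(\theta\ip\psi)=\keys(\psi),
$$
$$
\keys(\chi_1\wedge\chi_2)=\keys(\chi_1)\cup\keys(\chi_2).
$$
The last equation holds for conjunctions in $T$ too, by $(\wedge E)$.
Since $T$ contains $\top$ and is closed under the introduction rules,
\begin{equation}\label{NONEMPTY}
\keys(\chi)\neq\emptyset\iff\chi\notin T.
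\end{equation}

The owner of each atom $p\notin T$ chooses a random
$x_p\in\{0,1\}^n$. The value $v(\chi)$ lists, in a fixed order, the
following entries:
\begin{enumerate}
\item[(a)] $x_p$, for $p\in\keys(\chi)$;
\item[(b)] $x_p\oplus x_q$, for $\alpha\in\Pos(\chi)$ and distinct
$p,q\in\keys(\alpha)$.
\end{enumerate}

The value of $\top$ is empty. In $(\wedge E)$ and $(\ip I)$ every
entry of the conclusion is an entry of the premise. In $(\wedge I)$
the only new entries are XORs of entries of type (a) of the premises.

Consider $(\ip E)$. The list $v(\theta\ip\psi)$ contains all entries
of $v(\psi)$ of type (b). It also contains those of type (a), unless
$\theta\ip\psi\in T$ and $\psi\notin T$. In this remaining case the
closure of $T$ under ({\sl Sep}) provides a path
$\theta=\alpha_0,\alpha_1,\ldots,\alpha_k=\psi$ in $G(\theta,\psi)$
that avoids $T$. We compute $x_q$ for all $q\in\keys(\alpha_i)$, by
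induction on $i$. For $i=0$ these strings are entries of $v(\theta)$.
One of $\alpha_i,\alpha_{i+1}$ is a part of the other, and both are
outside $T$. So their sets of keys are nested and, by
(\ref{NONEMPTY}), have a common element $p$. We already know $x_p$.
For every other $q\in\keys(\alpha_{i+1})$, the string
$x_p\oplus x_q$ is an entry of $v(\theta)$ or of
$v(\theta\ip\psi)$, and it gives $x_q$. At $i=k$ we have all the
missing entries of $v(\psi)$.

Since $\Gamma\subseteq T$, the values $v(\Gamma)$ have entries of
type (b) only. They do not change when the same string is added to
all $x_p$. Hence each single $x_p$ is uniformly distributed given
$v(\Gamma)$. If $\varphi\notin T$, then $v(\varphi)$ contains some
$x_p$ by (\ref{NONEMPTY}). \fin

Together with Theorem \ref{WITHKA} and Lemma \ref{SOUND}, this proves
the dichotomy.

\begin{theo}\label{MAIN}
For implementations of $\PP$, the relation $\models$ is derivability
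in $\PP$ if key agreement exists, and derivability in $\LS$
otherwise.
\end{theo}

\com One implementation can serve all contexts over $At$. Enumerate
the contexts and, for parameter $n$, run the construction of Theorem
\ref{PAD} for the first $n$ of them in parallel, with independent
keys. For each context the bound $2^{-n}$ then holds for all large
$n$.

\section{Constant $\bot$ as a backdoor}\label{BOT}

In an implementation of $\PP[\bot_w]$ the universal key has its own
owner, who shares no secrets with the others in advance. Let
$\LS[\bot_w]$ be $\LS$ with the additional rule
$$
\frac{\Delta\qquad\theta\ip\psi}{\psi}\;({\sl Sep}_\bot),\qquad
\mbox{where $\Delta$ separates $\bot$ from $\psi$ in $G(\bot,\psi)$.}
$$
Taking $\Delta=\{\bot\}$ gives $(\bot E_w)$.

\begin{theo}\label{MAINBOT}
For implementations of $\PP[\bot_w]$, the relation $\models$ is
derivability in $\PP[\bot_w]$ if key agreement exists, and
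derivability in $\LS[\bot_w]$ otherwise.
\end{theo}

\proof The first case is Theorem \ref{WITHKA}. For the soundness of
$({\sl Sep}_\bot)$ in the second case, apply the proof of Lemma
\ref{SOUND} to the graph $G(\bot,\psi)$. It gives $D,B\vdash\bot$,
and then $D',B\vdash\psi$ by $(\bot E_w)$.

For completeness, use the values from Theorem \ref{PAD}, with $T$ the
set of consequences of $\Gamma$ in $\LS[\bot_w]$. It remains to
implement $(\bot E_w)$ when $\theta\ip\psi\in T$ and $\psi\notin T$.
By $({\sl Sep}_\bot)$, some path from $\bot$ to $\psi$ in
$G(\bot,\psi)$ avoids $T$. Starting from $x_\bot$, we compute the
keys along this path as before. \fin

Blaze, Feigenbaum and Leighton \cite{BFL} observed that a cipher with
a master key yields public-key encryption. The following is a logical
counterpart of their observation. As in \cite{Kr}, let $At^+(\chi)$
be the set of members of $At\cup\{\top\}$ in $\Pos(\chi)$, and let
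$At^+(\Gamma)$ be the union of these sets over $\Gamma$.

\begin{cor}
Suppose that key agreement does not exist and
$\bot\notin At^+(\Gamma)$. For implementations of $\PP[\bot_w]$,
$$
\Gamma\models\varphi\iff At^+(\varphi)\subseteq At^+(\Gamma)\cup\{\top\}.
$$
\end{cor}

\proof No rule of $\LS[\bot_w]$ creates a new positive atom, which
proves ``only if''. Let $\theta\ip\psi$ be a positive subformula of a
member of $\Gamma$. Then $\bot\notin\Pos(\psi)$, so
$({\sl Sep}_\bot)$ applies with $\Delta=\emptyset$. This rule and
$(\wedge E)$ derive all of $At^+(\Gamma)$. The introduction rules
then derive $\varphi$. \fin

So, for such contexts, a universal key makes every plaintext
available to everybody. Even $k\ip(k\wedge m)$ now leaks $m$.

\section{Decision algorithm for $\LS$ and $\LS[\bot_w]$}\label{ALG}

We treat $\LS$ first. Let the input $\Gamma,\varphi$ have length
$\ell$, and let $\Sub$ consist of $\top$ and all subformulas of the
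input.

\begin{lem}\label{LOCAL}
Let $\Gamma\cup\{\top\}\subseteq T\subseteq\Sub$. Suppose that $T$ is
closed under all rule instances of $\LS$ whose premises and
conclusion lie in $\Sub$. Then $T$ contains every member of $\Sub$
derivable from $\Gamma$.
\end{lem}

\proof Extend $T$ to a set $T'$ by recursion on the infons outside
$\Sub$. Such an infon belongs to $T'$ iff it is not an atom and all
its parts belong to $T'$. We check that $T'$ is closed under all
rules. Consider the conjunction or implication that a rule instance
introduces or eliminates. If it lies in $\Sub$, then the whole
instance does, and the hypothesis applies. Otherwise it is in $T'$
exactly when its parts are, and the instance again preserves $T'$.
Finally, $T'\cap\Sub=T$. \fin

The algorithm builds the parse forest of the input and links the
nodes that represent equal infons. This takes linear time \cite{CG}.
It then {\em marks} infons, starting with $\Gamma\cup\{\top\}$. After
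each new mark it closes the marked set under the introduction rules
within $\Sub$. This takes linear time in total, since each node
inspects its parent only once, when it becomes marked.

The algorithm also keeps a set of nodes, the {\em frontier}, which
initially consists of the roots of $\Gamma$. The infon of a node is
marked when the node enters the frontier. Two steps are repeated as
long as possible.

\begin{enumerate}
\item Replace a conjunction in the frontier by its two children.
\item Replace an implication $\theta\ip\psi$ in the frontier by its
child $\psi$, if the marked vertices of $G(\theta,\psi)$ separate
$\theta$ from $\psi$.
\end{enumerate}

The answer is ``yes'' iff $\varphi$ is marked at the end. All marked
infons are derivable. Conversely, consider a conjunction or an
implication that is marked at the end. If it was marked by an
introduction rule, or one of its occurrences has left the frontier,
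then its parts are marked. Otherwise it is an implication in the
frontier to which step 2 does not apply. So the marked set is closed
under the elimination rules, and the answer is correct by Lemma
\ref{LOCAL}.

\begin{theo}
The derivability problems for $\LS$ and $\LS[\bot_w]$ are decidable
in time $O(\ell\log^3\ell)$ on a random access machine.
\end{theo}

\proof We have to implement the test in step 2. The {\em positive
tree} of a node consists of the nodes reachable from it by passing to
parts. For each frontier node $u$ we maintain a graph $H_u$. It
contains the positive tree of $u$ and, if $u$ is an implication, the
positive tree of its antecedent. For each atom labelling a leaf of
these trees it has a {\em hub}, adjacent to all their leaves with
this label. All edges incident to marked nodes are removed.

We claim that the two children of an implication $u=\theta\ip\psi$
are connected in $H_u$ iff step 2 does not apply to $u$. A path
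between them in $H_u$ projects to a walk in $G(\theta,\psi)$ through
unmarked infons. Conversely, each edge of $G(\theta,\psi)$ between
unmarked infons has a copy in $H_u$. So it suffices to connect any
two nodes of $H_u$ that represent the same unmarked infon. The marked
set is closed under the introduction rules, so this infon has a
branch of unmarked parts that ends in an atom. Following that branch
from both nodes leads to the same hub. This proves the claim.

Now we count the changes in these graphs. The positive trees of the
roots and of the antecedents are disjoint. Each of them is inserted
at most once and discarded at most once. Marking a node deletes at
most three edges. In step 2 the consequent inherits the hubs of $u$.
In step 1 they are inherited by the child with the larger positive
tree. The nodes of the other positive tree are assigned to a new
graph, and its unmarked leaves are attached to new hubs. A node is
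moved in this way at most $\log_2\ell$ times, because the size of its
tree is at least halved each time. Thus there are $O(\ell\log\ell)$
changes in total. The hubs of a graph are kept in a balanced search
tree, at a cost of $O(\log\ell)$ per change.

An implication has to be tested only when it enters the frontier or
when its graph has changed. Tests are made after the marks have been
closed under the introduction rules. This gives $O(\ell\log\ell)$
connectivity queries. The deterministic data structure of \cite{HLT}
supports edge insertions, edge deletions and connectivity queries on
$k$ vertices in amortized time $O(\log^2 k)$. We apply it to the
disjoint union of the graphs $H_u$ and obtain the stated bound.

For $\LS[\bot_w]$, add $\bot$ to $\Sub$. The proof of Lemma
\ref{LOCAL} is unchanged. Keep a second copy of each $H_u$, in which
the antecedent's tree is replaced by a single leaf $\bot$, and
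perform step 2 when either copy shows separation. \fin

\section{Primal disjunction and the complexity of leakage}\label{DISJ}

In this section all implementations are those of $\PP[\vp]$. Thus the
same string $v(\varphi_1\vp\varphi_2)$ must be computable from
$v(\varphi_1)$ and from $v(\varphi_2)$. Besides $\models$ we consider
its information-theoretic version. We write $\Gamma\models_0\varphi$
if, in every error-free implementation, $\varphi$ is recoverable from
$\Gamma$ by an adversary of unbounded power.

\subsection*{Partitions of the cube}

The following construction adapts the chase and the partition
semantics of functional dependencies (see \cite{AHV}, \cite{CKS}). Let
$x,y$ range over the cube $\{0,1\}^{At}$, and let $\zero,\one$ be its
two constant points. The {\em join} of two equivalence relations is
the transitive closure of their union.

Let $T$ be a finite set of infons, none of which is a conjunction. We
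define equivalence relations $\approx_\chi$ on the cube by recursion
on $\chi$. First take
\begin{itemize}
\item the total relation, if $\chi=\top$;
\item the relation $x(p)=y(p)$, if $\chi$ is an atom $p$;
\item the intersection of $\approx_{\chi_1}$ and $\approx_{\chi_2}$,
if $\chi=\chi_1\wedge\chi_2$;
\item the join of $\approx_{\chi_1}$ and $\approx_{\chi_2}$, if
$\chi=\chi_1\vp\chi_2$;
\item the relation $\approx_\psi$, if $\chi=\theta\ip\psi$.
\end{itemize}
Then, if $\chi\in T$, merge the classes of $\zero$ and $\one$. The
result is $\approx_\chi$.

An implication $\theta\ip\psi\in T$ is {\em unstable} if
$\zero\not\approx_\psi\one$, but
\begin{equation}\label{UNSTABLE}
\zero\approx_\psi x\approx_\theta y\approx_\psi\one
\qquad\mbox{for some }x,y.
\end{equation}
The {\em conjuncts} of an infon are the non-conjunctions obtained
from it by zero or more applications of $(\wedge E)$. Given $\Gamma$,
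start with the set $T$ of conjuncts of its members. While some
$\theta\ip\psi\in T$ is unstable, add the conjuncts of $\psi$ to $T$
and recompute the relations. At least one of these conjuncts is new,
since $\zero\not\approx_\psi\one$. All of them are subformulas of
$\Gamma$, so the process stops. We call its result a {\em saturation}
of $\Gamma$.

\begin{lem}\label{CUBE}
Let the relations $\approx_\chi$ be defined by a saturation $T$ of
$\Gamma$.
\begin{enumerate}
\item If $\zero\approx_\varphi\one$, then $v(\varphi)$ is a function
of $\tau$ and $v(\Gamma)$ in every error-free implementation.
\item If $\zero\not\approx_\varphi\one$, then there is an error-free
implementation with empty transcript in which every adversary
computes $v(\varphi)$ from $v(\Gamma)$ with negligible probability.
\end{enumerate}
In particular, $\Gamma\models_0\varphi$ iff
$\zero\approx_\varphi\one$.
\end{lem}

\proof Part 1. Take two runs, numbered 0 and 1, with the same $\tau$
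and $v(\Gamma)$. For a point $x$ of the cube, let the owner of each
atom $p$ use her coins from run $x(p)$. By induction on the messages,
this mixed run also has the transcript $\tau$ (the rectangle property
of protocols). Denote its values by $v^x$. Then $v^x(p)$ depends only
on $x(p)$.

Suppose that $v^{\zero}$ and $v^{\one}$ agree on the current set $T$.
Then
\begin{equation}\label{RESPECT}
x\approx_\chi y\quad\Longrightarrow\quad v^x(\chi)=v^y(\chi).
\end{equation}
This is proved by induction on $\chi$. Before the merging, it follows
for compound infons and $\top$ from the correctness of the
introduction algorithms on all mixed runs. The merging preserves
(\ref{RESPECT}), because $v^{\zero}(\chi)=v^{\one}(\chi)$ for
$\chi\in T$.

The two runs agree on the initial $T$, by $(\wedge E)$. Suppose that
they agree on the current $T$ and that (\ref{UNSTABLE}) holds for
$\theta\ip\psi\in T$. Then $x\approx_{\theta\ip\psi}y$ and
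$x\approx_\theta y$. By (\ref{RESPECT}), the algorithm for $(\ip E)$
gets the same input in the runs $x$ and $y$. Hence
$v^{\zero}(\psi)=v^x(\psi)=v^y(\psi)=v^{\one}(\psi)$, and the two
runs agree on the conjuncts of $\psi$. So they agree on the
saturation, and (\ref{RESPECT}) gives
$v^{\zero}(\varphi)=v^{\one}(\varphi)$.

Part 2. Each owner chooses a random bit $x(p)$. Let the value of
$\chi$ be the $\approx_\chi$-class of $x$. A rule instance can be
implemented by a finite table if the intersection of the relations of
its premises is contained in the relation of its conclusion. This is
immediate for all rules except $(\ip E)$. Suppose that
$x\approx_\theta y$ and $x\approx_{\theta\ip\psi}y$, but
$x\not\approx_\psi y$. Then $\theta\ip\psi\in T$, the
$\approx_\psi$-classes of $\zero$ and $\one$ are distinct, and each
contains one of $x,y$. So this implication is unstable, which is
impossible in a saturation.

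The points $\zero$ and $\one$ give the same values to $\Gamma$ and
different values to $\varphi$. Thus every guess of $v(\varphi)$ from
$v(\Gamma)$ fails with probability at least $2^{-|At|}$. Run $n$
independent copies in parallel. Optimal guessing probabilities
multiply, so the probability of success is at most
$(1-2^{-|At|})^n$. \fin

\subsection*{Lower bounds}

Both reductions use the same infons. Write $\Box\chi$ for
$\chi\ip\chi$. Inside a formula, a nonempty set of atoms stands for
the conjunction of its members in a fixed order. For nonempty sets
$X,C,R$ of atoms with $C\subseteq R$ and $X\cap R=\emptyset$, put
$$
M(X,C,R)=\Box(X\wedge\Box C)\wedge R.
$$
The goal $\varphi$ will be built from such infons by $\wedge$ and
$\vp$. The context $\Gamma$ will be the set of all implications that
occur in $\varphi$. An implication $\Box\chi$ is never unstable, by
transitivity of $\approx_\chi$. So $\Gamma$ is its own saturation.

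Let $x|X$ denote the restriction of $x$ to $X$. The
$\approx_{\Box C}$-class of $\zero$ consists of all points constant
on $C$, and it contains $\one$. So the classes of $\zero$ and $\one$
for $X\wedge\Box C$ together consist of the points that are constant
on $X$ and constant on $C$. The outer $\Box$ merges them. It follows
that $x\approx_{M(X,C,R)}y$ iff
\begin{equation}\label{GADGET}
\begin{array}{l}
x|R=y|R,\mbox{ \ and}\\[2pt]
x|X=y|X\mbox{ \ or each of }x|X,\ y|X,\ x|C\mbox{ is constant.}
\end{array}
\end{equation}
When $X=\{p\}$, this relation keeps $R$ fixed and allows $p$ to
change under a {\em condition} on $x|R$, namely that $x|C$ is
constant. For fixed $p$ and $R$, the intersection and the join of two
such relations are again of this form. Their conditions are the
conjunction and the disjunction of the two given conditions.

\begin{theo}\label{NP}
For implementations of $\PP[\vp]$, the relation $\models$ is
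decidable in linear time if key agreement exists, and is NP-hard
otherwise.
\end{theo}

\proof The first claim follows from Theorem \ref{WITHKA} and the
linear time algorithm for $\PP[\vp]$ in \cite{CG}. For the second, let
$F$ be a CNF with nonempty clauses in the variables $z_1,\ldots,z_m$.
Take atoms $a_j$ and $p_{j,i}$, where $j$ is a residue modulo 3 and
$1\le i\le m$. Put
$$
R_j=\{a_{j+1},a_{j+2},p_{j,1},\ldots,p_{j,m}\},
$$
$$
C_j(z_i)=\{p_{j,i},a_{j+1}\},\qquad
C_j(\neg z_i)=\{p_{j,i},a_{j+2}\}.
$$
Obtain $\varphi_j$ from $F$ by replacing $\vee$ with $\vp$ and each
literal $l$ with $M(\{a_j\},C_j(l),R_j)$. Let
$\varphi=\varphi_0\vp\varphi_1\vp\varphi_2$. We prove that
$\Gamma\models\varphi$ iff $F$ is satisfiable.

Part ``only if''. By Lemma \ref{CUBE}(2),
$\zero\approx_\varphi\one$. So there is a chain from $\zero$ to
$\one$ in which each step belongs to some $\approx_{\varphi_j}$. Such
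a step preserves $a_{j+1}$ and $a_{j+2}$. Consider a step at which
the number of ones among $a_0,a_1,a_2$ grows from one to two. It
belongs to some $\approx_{\varphi_j}$, changes $a_j$, and starts at a
point $x$ with $x(a_{j+1})\neq x(a_{j+2})$. Call a literal $l$ true
if $x|C_j(l)$ is constant. Exactly one of $z_i,\neg z_i$ is true, so
this is an assignment. The condition for changing $a_j$ says that it
satisfies $F$.

Part ``if''. Fix a satisfying assignment. Partition the atoms into
blocks $A_0,A_1,A_2$ with $a_j\in A_j$: put $p_{j,i}$ into $A_{j+1}$
if $z_i$ is true, and into $A_{j+2}$ otherwise. Let
$\Delta\subseteq\Gamma$ consist of the infons
$$
\Box C_j(l),\qquad \Box(a_j\wedge\Box C_j(l))
$$
for all $j$ and all true literals $l$ of $F$. Each of these sets
$C_j(l)$ lies within one block. So an infon of the first kind is
derivable from one block. An infon of the second kind is derivable
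from $a_j$ and an infon of the first kind. Hence $\Delta$ is a
conversation between any block and the union of the other two.

Every clause has a true literal, and
$R_j\subseteq A_{j+1}\cup A_{j+2}$. Therefore
$\Delta,A_{j+1},A_{j+2}\vdash\varphi_j$. Thus $\varphi$ is derivable
from $\Delta$ and any two blocks. Apply Lemma \ref{SPLIT} to the
conversation $\Delta\cup A_0$ between $A_0\cup A_1$ and $A_2$. It
gives $\Delta,A_0\models\varphi$. Apply it again to the conversation
$\Delta$ between $A_0$ and $A_1\cup A_2$. It gives
$\Delta\models\varphi$. \fin

\begin{theo}\label{PSPACE}
The relation $\models_0$ for $\PP[\vp]$ is PSPACE-complete.
\end{theo}

\proof Given $T$, we test $x\approx_\chi y$ by recursion on $\chi$. A
merging needs a constant number of calls. A join is a reachability
problem on $2^{|At|}$ points, which Savitch's midpoint recursion
solves with depth $O(|At|)$. The total recursion depth is polynomial,
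and so is the space used by one call. Condition (\ref{UNSTABLE}) is
tested by enumerating $x,y$. Thus a saturation can be computed, and
Lemma \ref{CUBE} applied, in polynomial space.

For hardness we use the following PSPACE-complete problem
\cite[Section~3.3]{GKMP}. Given a 3-CNF $F$ and two satisfying
assignments $s,t$, decide whether $s$ can be transformed into $t$ by
changing one variable at a time, so that $F$ stays true. We may
assume that every clause has at least two literals, all on distinct
variables. To achieve this, remove tautologies and repetitions, and
repeatedly substitute the values forced by unit clauses. If no clause
remains, the instance is trivial.

The atoms are the variables $z_1,\ldots,z_m$ of $F$ and two more
atoms $a,b$. Put $C(z_i)=\{z_i,a\}$ and $C(\neg z_i)=\{z_i,b\}$.
Obtain $\mu_i$ from $F$ by deleting the literals $z_i,\neg z_i$,
replacing $\vee$ with $\vp$, and replacing each remaining literal $l$
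with $M(\{z_i\},C(l),At\setminus\{z_i\})$. An assignment $\sigma$
extends to the point $\hat\sigma$ with $\hat\sigma(a)=1$ and
$\hat\sigma(b)=0$. Let $X_\sigma$ and $Y_\sigma$ be the sets of atoms
where $\hat\sigma$ equals 1 and 0, respectively. Put
$$
\varphi=M(X_s,Y_s,Y_s)\vp M(Y_t,X_t,X_t)\vp\mu_1\vp\cdots\vp\mu_m.
$$

Consider the graph on the cube whose edges are the pairs of distinct
points related by one of these $m+2$ disjuncts. By Lemma \ref{CUBE},
$\Gamma\models_0\varphi$ iff it has a path from $\zero$ to $\one$.
The graph is invariant under the complementation $x\mapsto\one-x$. By
(\ref{GADGET}), the first two disjuncts contribute exactly the edges
$$
\{\zero,\hat s\},\qquad\{\one-\hat s,\one\},\qquad
\{\hat t,\one\},\qquad\{\zero,\one-\hat t\}.
$$
All other edges preserve the pair $(x(a),x(b))$, which divides the
cube into four layers. The layer $(0,0)$ can be left only at $\zero$,
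and the layer $(1,1)$ can be entered only at $\one$. So the interior
of a simple path from $\zero$ to $\one$ either joins $\hat s$ to
$\hat t$ within the layer $(1,0)$, or joins their complements within
the layer $(0,1)$. By symmetry, a path from $\zero$ to $\one$ exists
iff $\hat s$ and $\hat t$ are connected within the layer $(1,0)$.

This layer consists of the points $\hat\sigma$, and
$\hat\sigma|C(l)$ is constant iff $l$ is true under $\sigma$. So
$\mu_i$ allows $z_i$ to change iff every clause has a true literal on
another variable. This holds iff $F$ is true both before and after
the change. Hence $\Gamma\models_0\varphi$ iff $s$ can be transformed
into $t$. The reduction takes polynomial time. \fin

\com The proof of Lemma \ref{CUBE}(1) uses the absence of errors in
an essential way, since the mixed runs may have negligible total
probability. Theorems \ref{MAIN}, \ref{MAINBOT} and \ref{NP} allow
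errors. For group keys without key agreement we have proved only that
$\models$ is NP-hard, and we do not know an exact description of this
relation.

\end{document}
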